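# Sharp Smoothness and Iteration Complexity for Back-Pressure Guarded Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A back-pressure guarded policy runs a learned scheduler while a queueing network holds at most $H$ jobs, and back-pressure otherwise. Wang, Zhang and Ying proved that its average cost is smooth in the policy parameters, with a bound that is exponential in $H$. We determine the true dependence on $H$, which changes abruptly when the sum of the server loads crosses one. Below one, the smoothness constant is bounded. Above one, in every network with $N$ queues, it is $\Theta(H^{N+1})$ for tabular softmax policies. In the worst case it is $\Theta(H^{2N+1})$ when the log-probabilities are smooth, and exponential when only the probabilities are smooth. For smooth log-probabilities we also determine the worst-case iteration complexity of their zeroth-order algorithm. With $d$ parameters and initial gap $\Delta$, reaching an $\epsilon$-stationary policy takes $\Theta(\Delta^2H^N(H^N+d)/\epsilon^2)$ iterations.

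## 1 Introduction

A learned scheduling policy can destabilize a queueing network. A simple protection is to hand control to back-pressure (Tassiulas and Ephremides, 1992) whenever the backlog exceeds a threshold $H$. A large threshold leaves more decisions to the learner, so one would like to know how much harder it makes the optimization.

Policy optimization for queues has been studied by Dai and Gluzman (2022) and Murthy et al. (2024). The closest work is Wang, Zhang and Ying (2026), which establishes smoothness for guarded policies and deduces convergence of zeroth-order search. Its smoothness constant contains mixing constants and a factor exponential in $H$, and it comes with no lower bound. For finite models, the constants of Mei et al. (2020) and Kumar et al. (2024) depend on the discount factor and the mixing rate, respectively. The entrywise perturbation bounds of O'Cinneide (1993) and Thiede, Van Koten and Weare (2015) need no mixing, and our upper bound rests on the same principle. Those bounds concern arbitrary finite chains. They do not say how much sensitivity a scheduler can produce in a fixed network with local moves and uncontrolled arrivals.

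This paper proves matching upper and lower bounds, both for the smoothness constant and for the iteration complexity. The main result is the lower bound. In every network whose server loads sum to more than one, a scheduler can make the queue vector diffuse along a path that fills a constant fraction of the states below the threshold. A small change of the logits then accumulates over a length of order $H^N$, although the region has diameter of order $H$. This happens even at policies whose cost is arbitrarily close to optimal.

We write $\|\cdot\|$ for the Euclidean or operator norm, $e_i$ for a unit vector, $x^-=\max\{-x,0\}$, and $\nu(h)=\sum_q\nu(q)h(q)$. The constant $C$ may change from line to line. It and the constants in $\lesssim,\asymp,O,\Omega,\Theta$ depend only on the network, meaning its topology, rates and cost weights.

## 2 Problem Formulation

This section recalls the model of Wang, Zhang and Ying (2026) and introduces the total load.

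### 2.1 Multi-Class Queueing Networks

Time is slotted. There are $N$ queues, partitioned into sets $\mathcal N_1,\dots,\mathcal N_M$, one for each server. In each slot, queue $i$ receives an external job with probability $\lambda_i\in(0,1)$. If it is served, it completes a job with probability $\mu_i\in(0,1)$. All these events are independent.

A completed job moves to a fixed queue $i^+$, or leaves if $i$ is an *exit queue*. Every route ends at an exit queue. A completion changes the state $q\in\mathbb Z_+^N$ by $\xi_i=e_{i^+}-e_i$, where terms indexed by $i^+$ are zero for exit queues. The vectors $\xi_i$ form a basis of $\mathbb R^N$. The holding cost is $c(q)=\sum_ic_iq_i$ with $c_i\in(0,1]$.

Let $\mathcal U(q)$ be the set of *weakly work-conserving* schedules. These are the $u\in\{0,1\}^N$ that use each server at most once, serve only nonempty queues, and are nonzero when $q\ne0$. Scheduling an empty queue is identified with idling.

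### 2.2 Stability Region and Total Load

Let $\tilde\lambda_i$ be the arrival rate to queue $i$ including routed jobs, and let $\rho_i=\tilde\lambda_i/\mu_i$. The following is assumed throughout.

**Assumption 1.** $\sum_{i\in\mathcal N_m}\rho_i<1$ for every server $m$.

The *total load* is $\varrho=\sum_{i=1}^N\rho_i$. It exceeds one as soon as two servers are more than half loaded.

Since $\lambda=-\sum_i\tilde\lambda_i\xi_i$, the mean increment under schedule $u$ is
$$b(u)=\sum_i(u_i-\rho_i)\mu_i\xi_i .$$
The *workload* $W$ is the linear function with $W(\mu_i\xi_i)=-1$ for all $i$. Thus $W(e_i)>0$ is the mean remaining service of a job in queue $i$, and
$$W(b(u))=\varrho-\|u\|_1. \tag{1}$$

### 2.3 Back-Pressure Guarded Policy

For $y\in\mathbb R^N$ put $\omega_i(y)=\mu_i(y_i-y_{i^+})$. The back-pressure action $u_{\rm bp}(q)$ maximizes $\sum_i\omega_i(q)u_i$, with a fixed rule for ties. For an integer $H\ge1$ let
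$$\mathcal B_H=\{q:\|q\|_1\le H\},\qquad n=|\mathcal B_H|=\tbinom{H+N}{N}\asymp H^N .$$
The class $\Pi_H$ consists of the stationary policies that randomize over $\mathcal U(q)$ on $\mathcal B_H$ and play $u_{\rm bp}(q)$ elsewhere. These classes increase with $H$. We write $P^\pi$ for the transition kernel and $b^\pi(q)=\sum_u\pi(u|q)b(u)$.

**Proposition 1** (Wang, Zhang and Ying, 2026, Proposition 1, Lemma 4 and the proof of Lemma 3). *There are $\delta_c,\kappa_0>0$, depending only on the network, such that $\langle q,b(u_{\rm bp}(q))\rangle\le-\delta_c\|q\|_1$ for all $q$. Every $\pi\in\Pi_H$ gives an irreducible, positive recurrent chain whose stationary law satisfies $\nu^\pi(e^{\kappa_0\|q\|})\le e^{CH}$.*

By Jensen's inequality, the average cost $J(\pi)=\nu^\pi(c)$ is at most $CH$. Let $J_H^*=\inf_{\pi\in\Pi_H}J(\pi)$.

### 2.4 Value Functions and Advantage Functions

Let $\tau_x=\min\{t\ge0:q(t)=x\}$. For $\pi\in\Pi_H$ and a function $h$ of at most linear growth, define
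$$V_h(q)=\mathbb E_q\sum_{t<\tau_0}\big(h(q(t))-\nu^\pi(h)\big),\qquad A_h(q,u)=\sum_{q'}P(q'|q,u)V_h(q')-P^\pi V_h(q).$$
Outside $\mathcal B_H$, the drift of $\|q\|^2$ is at most $-2\delta_c\|q\|_1+C$. Hence $V_h$ grows at most quadratically and solves $V_h-P^\pi V_h=h-\nu^\pi(h)$ (Glynn and Meyn, 1996). Integrating against $\nu^{\pi'}$, for $\pi'\in\Pi_H$, gives the performance difference identity
$$\nu^{\pi'}(h)-\nu^\pi(h)=\sum_{q\in\mathcal B_H}\nu^{\pi'}(q)\sum_u\pi'(u|q)A_h(q,u). \tag{2}$$
We write $A=A_c$.

## 3 Zeroth-Order Policy Optimization

Let $\theta\mapsto\pi_\theta\in\Pi_H$ be a parameterization by $\theta\in\mathbb R^d$, and write $J(\theta)=J(\pi_\theta)$. A point is *$\epsilon$-stationary* if $\|\nabla J(\theta)\|\le\epsilon$.

> **Algorithm 1** (Wang, Zhang and Ying, 2026). The inputs are $\theta_0$ and a step $\beta>0$. For $k=0,1,\dots$:
> 1. Draw $v_k$ uniformly from $\{-1,1\}^d$.
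> 2. Set $\theta_{k+1}=\theta_k+\beta v_k$ if $J(\theta_k+\beta v_k)<J(\theta_k)$, and $\theta_{k+1}=\theta_k$ otherwise.

As in that paper, costs are evaluated exactly. The *smoothness constant* $L_J$ is the least $L$ such that
$$|J(\theta')-J(\theta)-\langle\nabla J(\theta),\theta'-\theta\rangle|\le\tfrac L2\|\theta'-\theta\|^2\quad\text{for all }\theta,\theta'.$$
It equals $\sup_\theta\|\nabla^2J(\theta)\|$ when $J$ is $C^2$. The known guarantee is $O(L_Jd\Delta/\epsilon^2)$ iterations, where $\Delta$ bounds $J(\theta_0)-J_H^*$.

## 4 Main Results and Proof Roadmaps

### 4.1 Main Results

We compare two regularity conditions. The first is the one used by Wang, Zhang and Ying.

**Assumption 2** (smooth probabilities). For all $q\in\mathcal B_H$ and all $\theta,\theta'$,
$$\sum_u|\pi_{\theta'}(u|q)-\pi_\theta(u|q)|\le L_0\|\theta'-\theta\|,$$
$$\sum_u|\pi_{\theta'}(u|q)-\pi_\theta(u|q)-\langle\nabla\pi_\theta(u|q),\theta'-\theta\rangle|\le\tfrac{L_1}2\|\theta'-\theta\|^2 .$$

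**Assumption 3** (smooth log-probabilities). For each $q\in\mathcal B_H$ and $u$, either $\pi_\theta(u|q)=0$ for all $\theta$, or $\log\pi_\theta(u|q)$ is $C^2$ with gradient norm at most $B_1$ and Hessian norm at most $B_2$.

Assumption 3 implies Assumption 2 with $L_0=B_1$ and $L_1=B_1^2+B_2$. It covers any softmax whose logits have bounded first and second derivatives, with or without masked actions. In particular it covers the *tabular softmax* $\pi_\theta(u|q)\propto e^{\theta_{q,u}}$, $u\in\mathcal U(q)$.

Let $\mathcal F$ be the finite set of deterministic policies in $\Pi_H$. The following expansion is the average-cost, countable-state form of a classical multilinearity argument. See Attia and Oliu-Barton (2019, Lemma 3.2) for discounted games.

**Lemma 1.** *There are constants $Z_f>0$ such that every $\pi\in\Pi_H$ satisfies*
$$\nu^\pi=\sum_{f\in\mathcal F}G_\pi(f)\,\nu^f,\qquad G_\pi(f)\propto Z_f\prod_{q\in\mathcal B_H}\pi(f(q)|q),\qquad\sum_fG_\pi(f)=1.$$

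It gives a curvature bound in which no rate or mixing constant appears.

**Theorem 1.** *Under Assumption 3,*
$$\|\nabla^2J(\theta)\|\le(4B_1^2n^2+2B_2n)\,(J(\theta)-J_H^*).$$
*For the tabular softmax, $\|\nabla^2J(\theta)\|\le2n\,(J(\theta)-J_H^*)$.*

The next theorem shows that this bound is attained, up to a constant, in every network with $\varrho>1$.

**Theorem 2.** *Let $\varrho>1$ and $\Delta_0>0$. There is $H_1$ such that the following holds for all $H\ge H_1$ and $\Delta\in[\Delta_0,H]$. There are a policy $\pi\in\Pi_H$, with full support on $\mathcal U(q)$ for $q\in\mathcal B_H$, and a feature $\phi$ with $|\phi(q,u)|\le1/4$, such that the policies $\pi_t(u|q)\propto\pi(u|q)e^{t\phi(q,u)}$ have costs $F(t)=J(\pi_t)$ satisfying*
$$F(0)\le J_H^*+\Delta/2,\qquad F'(0)=0,\qquad F''(0)\gtrsim\Delta H^{2N}.$$
*Only $H_1$ depends on $\Delta_0$.*

Because $\Delta_0$ is arbitrary, restricting attention to nearly optimal policies does not give smoothness uniformly in $H$. Both the load condition in Theorem 2 and Assumption 3 in Theorem 1 matter.

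**Theorem 3.**

*(a) If $\varrho<1$, Assumption 2 implies $L_J\lesssim L_0^2+L_1$ for every $H$.*

*(b) If $\varrho>1$ and $H$ is large, some one-parameter family satisfies Assumption 2 with $L_0=2$ and $L_1=4$ and has $L_J\ge e^{H/C}$.*

**Corollary 1.** *As $H\to\infty$ in a fixed network, $L_J$ has the following order.*

| Parameterization | $\varrho<1$ | $\varrho>1$ |
|---|---|---|
| Tabular softmax | $O(1)$ | $\Theta(H^{N+1})$ |
| Worst case under Assumption 3, $B_1=B_2=1$ | $O(1)$ | $\Theta(H^{2N+1})$ |
| Worst case under Assumption 2, $L_0=2$, $L_1=4$ | $O(1)$ | $e^{\Omega(H)}$ |

*Proof.* The $O(1)$ entries and the last row follow from Theorem 3. The other upper bounds follow from Theorem 1 and $J\le CH$. For the lower bounds take $\Delta=H$ in Theorem 2. The family $\pi_t$ satisfies Assumption 3 with $B_1=B_2=1$. It is also a line in the tabular parameter space, whose direction $\phi$ has squared norm at most $2^Nn$. ∎

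Finally, we determine the complexity of Algorithm 1.

**Theorem 4.**

*(a) Suppose Assumption 3 holds and $J(\theta_0)-J_H^*\le\Delta$. Let $\Gamma=NB_1^2n^2+B_2nd$ and $\beta=10^{-5}\epsilon/(\Gamma\Delta)$. The expected number of iterates that are not $\epsilon$-stationary is at most $10^7\,\Gamma\Delta^2/\epsilon^2$.*

*(b) In the setting of Theorem 2, let $0<\epsilon\le\Delta/C$, $d\ge1$ and $\beta>0$. There are a parameterization satisfying Assumption 3 with $B_1=B_2=1$, and a point $\theta_0$ with $J(\theta_0)-J_H^*\le\Delta$, such that on every sample path $\theta_k$ is not $\epsilon$-stationary for any*
$$k\le\frac{\Delta^2H^N(H^N+d)}{C\epsilon^2}.$$

By (a), a uniformly chosen iterate among the first $\lceil10^7\Gamma\Delta^2/(\omega\epsilon^2)\rceil$ is $\epsilon$-stationary with probability at least $1-\omega$. One may take $\Delta=J(\theta_0)$, so the step needs no knowledge of the arrival rates. The number of parameters does not affect the order until it exceeds $H^N$. This resembles the effect of low Hessian rank found by Malladi et al. (2023).

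### 4.2 Proof Roadmaps

#### 4.2.1 Proof Roadmap of Lemma 1 and Theorem 1

We observe the chain only on $\mathcal B_H$. Its unnormalized stationary law is then linear in each of the $n$ action distributions. This makes $J-J_H^*$ a nonnegative combination of the weights $G_\pi(f)$, whose logarithmic derivatives are $O(n)$. See Appendix B.

#### 4.2.2 Proof Roadmap of Theorem 2

When $\varrho>1$, running one server at a time increases the workload, by (1). Using this, we build *tethers*: policies that hold the state within $O(1)$ of a prescribed point. We place tethers along a lattice path of length $T\asymp H^N$ and mix their stationary laws.

Two properties of the path drive the proof. Consecutive points are adjacent, which bounds the advantage function in $L^2$. Points far apart along the path are separated in space, so the state reveals which tether generated it up to an error $O(1)$. Together these let a bounded feature reproduce a reweighting of the tethers whose logarithmic derivative has order $T$. The curvature then has order $\Delta T^2$. See Appendix C.

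#### 4.2.3 Proof Roadmap of Theorem 3

For $\varrho<1$, the workload is a Lyapunov function common to all policies. For $\varrho>1$, we separate two tethers by refusing to serve an exit queue once it falls to a given level. Allowing that service at a single state has an exponentially large first-order effect. See Appendix D.

#### 4.2.4 Proof Roadmap of Theorem 4

For (a), we bound the curvature along a typical random direction. For (b), we reparameterize the family of Theorem 2, so that large steps are always rejected and small steps must descend a long, gentle slope. See Appendix E.

## 5 Conclusions

When the total load is below one, raising the threshold does not harm smoothness. When it is above one, policies with smooth log-probabilities pay a polynomial price in $H$, and we have determined its order for both smoothness and iteration complexity.

We do not determine the order at $\varrho=1$. Our lower bounds use deliberate idling, which weak work conservation permits, so for fully work-conserving policies we prove only the upper bounds. Theorem 4(b) concerns Algorithm 1 with a constant step and does not exclude faster algorithms.

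## Disclosure of the use of GenAI tools

The results, proofs and text of this paper were produced by an AI system.

## References

- V. Anantharam and P. Tsoucas. A proof of the Markov chain tree theorem. *Statistics & Probability Letters*, 1989.
- L. Attia and M. Oliu-Barton. A formula for the value of a stochastic game. *PNAS*, 2019. arXiv:1809.06102.
- J. G. Dai and M. Gluzman. Queueing network controls via deep reinforcement learning. *Stochastic Systems*, 2022.
- C. Derman and R. Strauch. A note on memoryless rules for controlling sequential control processes. *Annals of Mathematical Statistics*, 1966.
- P. Glynn and S. Meyn. A Liapounov bound for solutions of the Poisson equation. *Annals of Probability*, 1996.
- B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 1982.
- L. Huang and M. Neely. Utility optimal scheduling in processing networks. *Performance Evaluation*, 2011.
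- N. Kumar, Y. Murthy, I. Shufaro, K. Levy, R. Srikant and S. Mannor. On the global convergence of policy gradient in average reward Markov decision processes. arXiv:2403.06806, 2024.
- S. Malladi et al. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.
- J. Mei, C. Xiao, C. Szepesvári and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.
- Y. Murthy, I. Grosof, S. T. Maguluri and R. Srikant. Performance of NPG in countable state-space average-cost RL. arXiv:2405.20467, 2024.
- C. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 1993.
- W. Osgood. A Jordan curve of positive area. *Transactions of the AMS*, 1903.
- C. Shannon. Communication in the presence of noise. *Proceedings of the IRE*, 1949.
- L. Tassiulas and A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Transactions on Automatic Control*, 1992.
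- E. Thiede, B. Van Koten and J. Weare. Sharp entrywise perturbation bounds for Markov chains. *SIAM Journal on Matrix Analysis and Applications*, 2015.
- D. Wang, Q. Zhang and L. Ying. Zeroth-order policy optimization for scheduling in queueing networks. arXiv:2611.01186, 2026.

# Appendix

## A Preliminary Lemmas

Lemmas 2 and 3 assume $\varrho>1$. Define
$$\Psi(y)=\tfrac12\|y\|^2+\tfrac{K_0}2\big(W(y)^-\big)^2 .$$
Its gradient is Lipschitz, and $\nabla\Psi(y)=y$ for $y\ge0$. Also $\langle\nabla\Psi(y),y\rangle=2\Psi(y)$, so $\|\nabla\Psi(y)\|\ge\|y\|$. For $y\le0$ we have $W(y)^-\gtrsim\|y\|$. By (1) we can therefore fix $K_0$ so large that
$$\langle\nabla\Psi(y),b(u)\rangle=\langle y,b(u)\rangle-K_0W(y)^-(\varrho-\|u\|_1)\le-\|y\|\qquad(y\le0,\ \|u\|_1\le1). \tag{3}$$

The first lemma shifts back-pressure toward a target, as in the perturbed MaxWeight rule of Huang and Neely (2011). The second term of $\Psi$ handles the constraint that some server must always work.

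**Lemma 2** (tethers). *There are $\delta\in(0,\delta_c]$, $\zeta\in(0,1/2)$ and $p>0$ with the following property. Let $x\in\mathbb Z_+^N$ satisfy $\|x\|_1\le\zeta H$ and $x_j\ge x_{j^+}$ for all $j$. Then some $\pi^x\in\Pi_H$ gives probability at least $p$ to each action of $\mathcal U(q)$ for $q\in\mathcal B_H$, and*
$$\langle\nabla\Psi(q-x),b^{\pi^x}(q)\rangle\le-\delta\|q-x\|\quad\text{for all }q.$$
*Given an exit queue $i$, the same holds after deleting the actions that serve $i$ at every $q\in\mathcal B_H$ where $q_i=x_i$ and another queue is nonempty. We call this variant $\tilde\pi^x$.*

*Proof.* Let $y=q-x$ and first take $q\in\mathcal B_H$. We find an allowed action with $\langle\nabla\Psi(y),b(u)\rangle\le-\|y\|/C$.

If all $\omega_j(y)\le0$, induction backward along the routes gives $y\le0$. Serve any one allowed queue, or none if $q=0$, and apply (3).

Otherwise put $\omega_j'=-\langle\nabla\Psi(y),\mu_j\xi_j\rangle=\omega_j(y)-K_0W(y)^-$. Then
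$$\langle\nabla\Psi(y),b(u)\rangle=-\langle\omega',u-\rho\rangle,\qquad\|\omega'\|\gtrsim\|y\|.$$
Maximize $\langle\omega',u-\rho\rangle$ over nonzero $u\in\{0,1\}^N$ that use each server at most once. For every vector $\omega'\ne0$ the maximum is positive:

- If some $\omega'_j>0$, a maximizer serves the largest positive weight at each server that has one. Positivity follows from Assumption 1.
- If $\omega'\le0$, a maximizer serves one queue of largest weight, say $-a$. If $a>0$, the value is at least $(\varrho-1)a$. If $a=0$, it is $-\langle\omega',\rho\rangle>0$.

By compactness and homogeneity, the maximum is at least $\|\omega'\|/C$. In both cases the maximizer serves only queues with $\omega_j(y)>0$. Such a queue has $q_j>q_{j^+}+x_j-x_{j^+}\ge0$, and for an exit queue this reads $q_j>x_j$. So the action is allowed in both variants.

Every action has $|\langle\nabla\Psi(y),b(u)\rangle|\le C\|y\|$. We may therefore mix in a uniformly random allowed action with a small constant probability.

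For $q\notin\mathcal B_H$, Proposition 1 and the Lipschitz property give
$$\langle\nabla\Psi(q-x),b(u_{\rm bp}(q))\rangle\le-\delta_c\|q\|_1+C\zeta H,$$
which is at most $-\|y\|/C$ for small $\zeta$. ∎

The next lemma is a standard drift analysis (Hajek, 1982), with constants uniform in $x$ and $H$.

**Lemma 3.** *There are $\kappa>0$ and $\gamma<1$ with the following property. Suppose $\pi\in\Pi_H$ satisfies*
$$\langle\nabla\Psi(q-x),b^\pi(q)\rangle\le-\delta\|q-x\|+\Xi(q)$$
*for all $q$, where $0\le\Xi\le r$. Put $\Phi_x(q)=\sqrt{2\Psi(q-x)}$. Then*
$$\nu^\pi(\|q-x\|)\le C(1+\nu^\pi(\Xi)), \tag{4}$$
$$P^\pi e^{\kappa\Phi_x}\le\gamma e^{\kappa\Phi_x}+e^{C(1+r)},\qquad\nu^\pi(e^{\kappa\|q-x\|})\le e^{C(1+r)}. \tag{5}$$
*The mean time from $q$ to the ball of radius $C(1+r)$ about $x$ is at most $C\|q-x\|$. Moreover, for large $H$, both $\pi^x$ and $\tilde\pi^x$ satisfy*
$$\mathbb E_q\tau_x\le C\|q-x\|, \tag{6}$$
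*and $\nu^{\pi^x}(q)\gtrsim1$ whenever $\|q-x\|\le N$.*

*Proof.* Jumps are bounded, so $\Psi(q-x)$ has drift at most $-\delta\|q-x\|+\Xi(q)+C$. The stationary mean of this drift is zero, which gives (4).

The function $\Phi_x$ is Lipschitz, and $\|q-x\|\le\Phi_x(q)\le C\|q-x\|$. By concavity of the square root, its drift is at most $-1/C$ outside a ball of radius $C(1+r)$. Optional stopping bounds the time to enter the ball. Expanding $e^{\kappa\Phi_x}$ to second order gives the first part of (5) for small $\kappa$, and iterating it gives the second.

For the last claims, take $q,q'$ within a bounded distance of $x$. Go from $q$ to $q'$ as follows. First add the missing jobs by single arrivals, with no completions. Then move each surplus job along its route and out of the network, serving only its queue, with no arrivals. For large $H$ this path stays in $\mathcal B_H$. It has bounded length, and each step has probability bounded below under $\pi^x$. It needs service at queue $j$ only when that queue exceeds $q'_j$, so for $q'=x$ the same holds under $\tilde\pi^x$.

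Repeated attempts from the ball now give (6). By (5), some state within a bounded distance of $x$ has stationary mass $\gtrsim1$, and the paths transfer this lower bound to every $q$ with $\|q-x\|\le N$. ∎

Hitting times control how much a function can vary.

**Lemma 4.** *For an irreducible chain $P$ with stationary law $\nu$, any function $V$, and any states $q,x$,*
$$\nu(q)\,(V(q)-V(x))^2\le(\mathbb E_q\tau_x)^2\sum_{z,z'}\nu(z)P(z,z')(V(z')-V(z))^2 .$$

*Proof.* Start at $q\ne x$. Each visit to $z$ before $\tau_x$ lies in an excursion from $q$ begun before $\tau_x$. The mean number of such excursions is at most $\mathbb E_q\tau_x$, and a full excursion visits $z$ on average $\nu(z)/\nu(q)$ times. So the mean number of visits to $z$ before $\tau_x$ is at most $\mathbb E_q\tau_x\,\nu(z)/\nu(q)$. Telescoping and Cauchy–Schwarz give
$$(V(q)-V(x))^2\le\mathbb E_q\tau_x\cdot\mathbb E_q\sum_{t<\tau_x}\big(V(q(t+1))-V(q(t))\big)^2,$$
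and the claim follows. ∎

The last lemma is a lattice version of Osgood's (1903) curve of positive area, built on Peano's ordering.

**Lemma 5.** *Let $D_k=6\cdot3^k-4\cdot2^k$. For each $k\ge0$ there is a nearest-neighbor lattice path $z_0=0,\dots,z_T$ in $[0,D_k]^N$, ending at the opposite corner, such that*
$$3^{Nk}\le T\le(6\cdot3^k)^N,\qquad|s-t|\le\|z_s-z_t\|_1^{5N}\quad\text{for all }s,t.$$
*If $k\ge1$, then $\|z_s\|_1\ge D_{k-1}$ for all $s\ge T/2$.*

*Proof.* For $k=0$ take any monotone path. For the induction step let $g=2^{k+1}\le D_k$, so that $D_{k+1}=3D_k+2g$. Place $3^N$ cubes of side $D_k$ in a grid with gaps $g$, indexed by $a\in\{0,1,2\}^N$.

Order the cubes in snake order: list the order for $N-1$ coordinates with $a_N=0$, then its reverse with $a_N=1$, then the order again with $a_N=2$. Each move changes one coordinate $j$ by $(-1)^{\sum_{l>j}a_l}$, at a time when $a_l\in\{0,2\}$ for all $l<j$.

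In cube $a$, place the previous path reflected in every coordinate $i$ for which $\sum_{l\ne i}a_l$ is odd. At a move in coordinate $j$, both copies run in the direction of the move in that coordinate, and they run in opposite directions in every other coordinate. Hence the end of one copy faces the start of the next across the gap. Join them by a straight segment.

Call the copies and the segments *pieces*. We check the inequality for $|s-t|$ in three cases.

- Within one piece, it holds by induction or trivially.
- For consecutive pieces, $\ell_1$ distances add at the common corner, so it follows from superadditivity of $y\mapsto y^{5N}$.
- Other pairs lie in disjoint closed cells of the grid formed by the cube faces. Indeed, the cubes are disjoint, a segment touches only the two cubes it joins, and the two segments at a cube meet it at opposite corners. Such pairs are at distance at least $g$.

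In particular the path is self-avoiding, so its length is at most $(D_{k+1}+1)^N\le(6\cdot3^{k+1})^N\le g^{5N}$. This settles the third case.

The length grows by a factor of at least $3^N$ at each step. Finally, the first copy occupies less than half of the new path, and every later point has a coordinate at least $D_k$. ∎

## B Proof of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Start at $q\in\mathcal B_H$ with action $u$, and stop at the first return to $\mathcal B_H$. Let $\hat P(\cdot|q,u)$ be the law of the return state. Let $\mathsf M_{q,u}(y)$ be the mean number of visits to $y$ before the return, including time zero. Both are independent of the policy, and $\mathsf M_{q,u}$ has finite mass by positive recurrence.

The chain observed on $\mathcal B_H$ is irreducible, with kernel $\hat P^\pi(\cdot|q)=\sum_u\pi(u|q)\hat P(\cdot|q,u)$. By the Markov chain tree theorem in its determinant form (see Anantharam and Tsoucas, 1989), its stationary law is proportional to the positive minors $m_q(\pi)$ obtained by deleting row and column $q$ from $I-\hat P^\pi$. Therefore $\nu^\pi$ is proportional to
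$$\mathsf M(\pi)=\sum_{q\in\mathcal B_H}m_q(\pi)\sum_u\pi(u|q)\,\mathsf M_{q,u}.$$
The minor $m_q$ does not involve $\pi(\cdot|q)$ and is affine in each other $\pi(\cdot|q')$. So $\mathsf M$ is affine in each action distribution separately, and
$$\mathsf M(\pi)=\sum_f\Big(\prod_q\pi(f(q)|q)\Big)\mathsf M(f).$$
Take $Z_f$ to be the total mass of $\mathsf M(f)$. ∎

*Proof of Theorem 1.* Along a line $\theta+tv$, define
$$\ell_f(t)=\sum_{q\in\mathcal B_H}\log\pi_{\theta+tv}(f(q)|q)$$
for the $f$ of positive weight. Let $\sigma_1(t)$ and $\sigma_2(t)$ be the ranges (maximum minus minimum over $f$) of $\ell_f'(t)$ and $\ell_f''(t)$. Write $G=G_{\pi_{\theta+tv}}$, $X_f=\ell_f'-\mathbb E_G\ell'$ and $Y_f=X_f^2+\ell_f''$. Then
$$G'=GX,\qquad G''=G\,(Y-\mathbb E_GY).$$
If $\sigma_2\equiv0$, then also $G'''=G\,(X^3-3X\,\mathbb E_GX^2-\mathbb E_GX^3)$. Consequently, every combination $\Sigma(t)$ of the weights $G(f)$ with fixed nonnegative coefficients satisfies
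$$|\Sigma'|\le\sigma_1\Sigma,\qquad|\Sigma''|\le(\sigma_1^2+\sigma_2)\Sigma,\qquad|\Sigma'''|\le5\sigma_1^3\Sigma\ \text{ if }\sigma_2\equiv0. \tag{7}$$
By Lemma 1, this applies to each $\nu^\pi(q)$ and to $J-J_H^*=\sum_fG(f)(J(f)-J_H^*)$.

For a unit vector $v$, Assumption 3 gives $\sigma_1\le2nB_1$ and $\sigma_2\le2nB_2$. For the tabular softmax, $\ell_f'$ equals $\sum_qv_{q,f(q)}$ plus a term independent of $f$. Hence $\sigma_2=0$ and $\sigma_1\le\sqrt2\sum_q\|v_{q,\cdot}\|\le\sqrt{2n}$. Both claims follow from (7). ∎

## C Proof of Theorem 2

Fix $H_0$ and $\pi^0\in\Pi_{H_0}$ with $J(\pi^0)\le\inf_HJ_H^*+\Delta_0/4$. Constants written $C_0$ may depend on $\pi^0$, but not on $H$ or $\Delta$. Throughout, $H$ is large in terms of $H_0$ and $\Delta_0$.

Lemma 3 applies to $\pi^0$ with $x=0$ and $r=CH_0$. Since $\pi^0$ is a fixed irreducible chain, it satisfies (5) and (6) with constants $C_0$.

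### C.1 The policy

Take the largest $k$ with $N^2D_k\le\zeta H$, and the path of Lemma 5. Define $x_s$ by $x_{s,j}-x_{s,j^+}=z_{s,j}$. Thus $x_{s,j}$ is the sum of the coordinates of $z_s$ along the route from $j$. This is an invertible linear change of variables, and each $x_s$ satisfies the hypotheses of Lemma 2. We have $T\asymp n$, $x_0=0$, and
$$\|x_s-x_{s-1}\|\le N,\qquad|s-t|\le C\|x_s-x_t\|^{5N},\qquad c(x_s)\gtrsim H\ \text{ for }s\ge T/2. \tag{8}$$

Put $\pi^s=\pi^{x_s}$ for $s\ge1$, and let $\nu^s$ be the stationary law of $\pi^s$ for $s\ge0$. Let $w=\eta\Delta/H$, where $\eta\le1/2$ is a small constant. Then $wT^2\to\infty$ as $H\to\infty$, uniformly in $\Delta\ge\Delta_0$.

Draw an index $S$ with $\mathbb P(S=0)=1-w$ and $\mathbb P(S=s)=w/T$ for $1\le s\le T$. Given $S$, draw $Q\sim\nu^S$, then $U\sim\pi^S(\cdot|Q)$, then the next state $Q'$. Following Derman and Strauch (1966), define
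$$\pi(u|q)=\mathbb P(U=u\mid Q=q).$$
This policy lies in $\Pi_H$ and has full support on $\mathcal B_H$. Since $Q'$ and $Q$ have the same law, that law is $\nu=\nu^\pi$.

By (4), $J(\pi^s)=c(x_s)+O(1)$ for $s\ge1$. Hence $J(\pi)\le J(\pi^0)+C\eta\Delta$. Fixing $\eta$ small gives
$$J(\pi)\le J_H^*+\Delta/2,\qquad J(\pi^s)-J(\pi)\gtrsim H\ \text{ for }s\ge T/2. \tag{9}$$
From now on, advantages refer to $\pi$ and are evaluated at $(Q,U)$. Their definition and (2) give
$$\mathbb E[A_h\mid Q]=0,\qquad\mathbb E[A_h\mid S]=\nu^S(h)-\nu(h). \tag{10}$$

### C.2 Advantage function bound

We claim that
$$\|A_h\|_{L^2}\le CT\sqrt w\qquad\text{whenever }|h(q)|\le1+\|q\|/H. \tag{11}$$
In particular, $\|A\|_{L^2}\le CHT\sqrt w$.

Write $V=V_h$, $\mathcal E_s=\mathbb E[(V(Q')-V(Q))^2\mid S=s]$ and $\mathcal E=\mathbb E\,\mathcal E_S<\infty$. The advantage is $\mathbb E[V(Q')-V(Q)\mid Q,U]$ centered given $Q$, so $\mathbb EA_h^2\le\mathcal E$. Stationarity and the Poisson equation give
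$$\mathcal E=2\,\mathbb E\big[V(Q)\,(h(Q)-\nu(h))\big]. \tag{12}$$

For $s\ge1$, Lemma 4 and (6) give
$$\sqrt{\nu^s(q)}\;|V(q)-V(x_s)|\le C\|q-x_s\|\sqrt{\mathcal E_s}. \tag{13}$$
We have $|h(q)-\nu(h)|\le C(1+\|q-x_s\|)$, and $\nu^s(q)\le Ce^{-\kappa\|q-x_s\|}$ by (5). Summing over $q$ yields
$$\nu^s\big(|V-V(x_s)|\,|h-\nu(h)|\big)\le C\sqrt{\mathcal E_s}.$$
The same holds for $s=0$ with $C_0$ in place of $C$.

Next take $q=x_{s-1}$ in (13), where $\nu^s(q)\gtrsim1$ by Lemma 3. Since $V(x_0)=0$, telescoping and Cauchy–Schwarz give
$$\max_s|V(x_s)|\le C\sum_{s=1}^T\sqrt{\mathcal E_s}\le CT\sqrt{\mathcal E/w}.$$
In (12), split $V(Q)$ as $(V(Q)-V(x_S))+V(x_S)$. The second part vanishes unless $S\ge1$, an event of probability $w$. Therefore
$$\mathcal E\le C_0\sqrt{\mathcal E}+CT\sqrt{w\mathcal E}.$$
As $T\sqrt w\to\infty$, this proves (11).

### C.3 The feature

We treat $Q$ as a noisy encoding of the scalar $S$ by a curve, an idea that goes back to Shannon (1949).

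Let $\chi_1,\dots,\chi_4$ be identical tent functions of height $\lfloor T/16\rfloor$ and slopes $\pm1$, supported on non-overlapping integer intervals in $[T/2,T]$. Put $\boldsymbol\chi=(\chi_1-\chi_2,\ \chi_3-\chi_4)$. This map is 1-Lipschitz and vanishes on $[0,T/2]$. Also $\mathbb E\boldsymbol\chi(S)=0$, and
$$\mathbb E\langle a,\boldsymbol\chi(S)\rangle^2\gtrsim wT^2\quad\text{for every unit }a\in\mathbb R^2. \tag{14}$$

Let $\boldsymbol g(Q)=\mathbb E[\boldsymbol\chi(S)\mid Q]$ and $\boldsymbol R=\boldsymbol\chi(S)-\boldsymbol g(Q)$. We claim that
$$\mathbb E\|\boldsymbol R\|^j\le Cw\qquad\text{for }j=2,4,10. \tag{15}$$
Let $\hat S$ be the index of a point $x_s$ nearest to $Q$. Then $\|x_{\hat S}-x_S\|\le2\|Q-x_S\|$, so (8) gives $|\hat S-S|\le C\|Q-x_S\|^{5N}$.

By (5), the event $S\ge1$ contributes at most $Cw$ to $\mathbb E\|\boldsymbol\chi(S)-\boldsymbol\chi(\hat S)\|^j$. On $S=0$ we have $\|\boldsymbol\chi(\hat S)\|^j\le\hat S^j(2\hat S/T)^2$, so this event contributes at most $C_0/T^2\le w$. Replacing $\boldsymbol\chi(\hat S)$ by the conditional mean at most doubles the $L^j$ error. This proves (15).

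Let $K\ge1$ be a constant chosen below, and define functions of $(Q,U)$ by
$$\boldsymbol\psi=\mathbb E[\boldsymbol R\mid Q,U],\qquad\boldsymbol\psi^K=\boldsymbol\psi\,\mathbf 1\{\|\boldsymbol\psi\|\le K\},\qquad\boldsymbol\phi=\boldsymbol\psi^K-\mathbb E[\boldsymbol\psi^K\mid Q].$$
They vanish outside $\mathcal B_H$, where $Q$ determines $U$.

Choose a unit vector $a\in\mathbb R^2$ orthogonal to $\mathbb E[\boldsymbol\phi A]$. Let $\chi,g,R,\psi,\phi$ be the inner products of the bold quantities with $a$. Since $\mathbb E[\boldsymbol\psi\mid Q]=0$, the difference $\boldsymbol\psi-\boldsymbol\phi$ is $\boldsymbol\psi-\boldsymbol\psi^K$ centered given $Q$. So (15) gives
$$|\phi|\le2K,\qquad\|\phi\|_{L^2}\le C\sqrt w,\qquad\|\psi-\phi\|_{L^2}\le CK^{-4}\sqrt w. \tag{16}$$
Here and below, $C$ is independent of $K$.

### C.4 The curvature

Let $\pi_t\propto\pi e^{t\phi}$ and $\hat g(q)=\partial_t\log\nu^{\pi_t}(q)|_{t=0}$. By (7), $|\hat g|\le4Kn$. At $t=0$ we have $\partial_t\pi_t=\pi\phi$ and $\partial_t^2\pi_t=\pi(\phi^2-\mathbb E[\phi^2\mid Q])$. Differentiating the finite sum in (2) gives
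$$F'(0)=\mathbb E[\phi A]=0,\qquad F''(0)=\mathbb E[(2\hat g\phi+\phi^2)A].$$

We first compare $\hat g$ with $g$. For $|h|\le1$, differentiating (2) gives $\mathbb E[\hat g\,h(Q)]=\mathbb E[\phi A_h]$. From (10) and $\mathbb E\chi(S)=0$,
$$\mathbb E[g\,h(Q)]=\mathbb E[\chi(S)\nu^S(h)]=\mathbb E[\chi(S)A_h]=\mathbb E[RA_h]=\mathbb E[\psi A_h].$$
Take $h=\operatorname{sign}(\hat g-g)$. Then (11) and (16) give $\mathbb E|\hat g-g|\le CK^{-4}Tw$. Since $|g|\le T$, we also have $|\hat g-g|\le CKT$. Therefore
$$\|\hat g-g\|_{L^2}\le CK^{-3/2}T\sqrt w. \tag{17}$$

By (9), (10) and (14),
$$\mathbb E[\chi(S)^2A]=\mathbb E\big[\chi(S)^2(J(\pi^S)-J(\pi))\big]\gtrsim wHT^2.$$
Expanding $\chi=g+R$ and using (10) shows that the same quantity equals $\mathbb E[(2g\psi+R^2)A]$. Hence
$$F''(0)-\mathbb E[\chi(S)^2A]=\mathbb E\Big[\big(2(\hat g-g)\phi+2g(\phi-\psi)+\phi^2-R^2\big)A\Big].$$
By Cauchy–Schwarz, (11) and (15)–(17), the right side has absolute value at most
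$$C\big(K^{-1/2}+K^{-4}+K/T\big)\,wHT^2 .$$
Choose $K$ large in terms of the network, and then $H$ large. We obtain $F''(0)\gtrsim wHT^2\asymp\Delta H^{2N}$. Dividing $\phi$ by $8K$ and recalling (9) completes the proof. ∎

## D Proof of Theorem 3

### D.1 Total load below one

By (1), the workload has drift at most $\varrho-1<0$ at every $q\ne0$, under every allowed action. So for some $\kappa_1>0$ and $\gamma_1<1$, the function $Y=e^{\kappa_1W}$ satisfies $P^\pi Y\le\gamma_1Y$ away from $0$, uniformly in $\pi$ and $H$. It follows that $\nu^\pi(Y)\le C$ and $\mathbb E_q\sum_{t<\tau_0}Y(q(t))\le CY(q)$. Thus $|h|\le Y$ implies $|A_h(q,u)|\le CY(q)$.

Let $\pi=\pi_\theta$ and $\pi'=\pi_{\theta'}$. Define $\mathcal Dh(q)=\sum_u(\pi'-\pi)(u|q)A_h(q,u)$, with advantages taken under $\pi$. This function has finite support, and $|h|\le Y$ implies $|\mathcal Dh|\le CL_0\|\theta'-\theta\|Y$. Applying (2) twice,
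$$J(\theta')-J(\theta)=\nu^{\pi'}(\mathcal Dc)=\nu^\pi(\mathcal Dc)+\nu^{\pi'}(\mathcal D\mathcal Dc).$$
Since $c\le CY$, the last term is $O(L_0^2\|\theta'-\theta\|^2)$. By Assumption 2, $\nu^\pi(\mathcal Dc)$ differs from a linear function of $\theta'-\theta$ by $O(L_1\|\theta'-\theta\|^2)$. This proves (a).

### D.2 Total load above one

Here $N\ge2$ by Assumption 1. Fix an exit queue $i$. Let $r=\lfloor\eta H\rfloor$ for a small constant $\eta<\zeta/(2N)$. The constants $C$ in the three steps below do not depend on $\eta$. Set
$$x_i=r,\qquad x_j=\lfloor\zeta H/N\rfloor\ \ (j\ne i),\qquad x'=x-re_i,\qquad\mathcal T=\{q:q_i\ge r\}.$$
Both $x$ and $x'$ satisfy the hypotheses of Lemma 2.

Let $\pi_0$ follow $\tilde\pi^x$ on $\mathcal T$ and $\pi^{x'}$ elsewhere. For $\alpha\in[0,1]$, let $\pi_\alpha$ agree with $\pi_0$ except at the single state $x$. There, with probability $\alpha$, it serves queue $i$ alone instead. Write $\nu_\alpha$ for its stationary law.

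Since $\nabla\Psi$ is Lipschitz and $\nabla\Psi(0)=0$, Lemma 3 applies to $\pi_\alpha$ with center $x$ and $\Xi=Cr\mathbf 1_{\mathcal T^c}$. It also applies with center $x'$ and $\Xi=Cr\mathbf 1_{\mathcal T}$. Hence
$$|J(\pi_\alpha)-c(x)|\le C+Cr\,\nu_\alpha(\mathcal T^c),\qquad|J(\pi_\alpha)-c(x')|\le C+Cr\,\nu_\alpha(\mathcal T), \tag{18}$$
$$\nu_\alpha\{\|q-x\|\ge z\}\le e^{Cr-\kappa z}. \tag{19}$$
Call a state *exceptional* if it lies outside $\mathcal B_H$ or if $i$ is its only nonempty queue. Such states are at distance at least $H/C$ from $x$. Under $\tilde\pi^x$, the chain can leave $\mathcal T$ only from an exceptional state.

**Step 1: mass in $\mathcal T$ forces mass at $x$.** By (19), all but $e^{-r}$ of the mass lies within $Cr$ of $x$. From such a state in $\mathcal T$, (6) shows that $\tilde\pi^x$ reaches $x$ within $Cr$ slots with probability at least $1/2$. For small $\eta$, no exceptional state can be reached in that time, so $\pi_\alpha$ agrees with $\tilde\pi^x$ along the way. Stationarity and a union bound give
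$$\nu_\alpha(x)\ge\frac{\nu_\alpha(\mathcal T)-e^{-r}}{Cr}. \tag{20}$$

**Step 2: the case $\alpha=0$.** By (19), the stationary rate of leaving $\mathcal T$ is at most $e^{Cr-H/C}$. It equals the rate of entering $\mathcal T$. From any state outside $\mathcal T$, arrivals to queue $i$ without completions reach $\mathcal T$ within $r$ slots with probability at least $e^{-Cr}$. Thus
$$\nu_0(\mathcal T^c)\le re^{Cr-H/C}\le e^{-r}$$
for small $\eta$. By (18) and (20), $J(\pi_0)=c(x)+O(1)$ and $\nu_0(x)\gtrsim1/r$.

**Step 3: the case $\alpha=1$.** With probability $\gtrsim1$, the chain moves from $x$ to $x-e_i$, where $\Phi_{x'}=r-1$. It then follows $\pi^{x'}$ until it enters $\mathcal T$, where $\Phi_{x'}\ge r$. Meanwhile $e^{\kappa\Phi_{x'}}$ has drift at most $C$, by (5) for $\pi^{x'}$. By optional stopping, the mean entrance time is at least $(e^{\kappa r}-e^{\kappa(r-1)})/C$.

The mean return time to $x$ is $1/\nu_1(x)$, so $\nu_1(x)\le Ce^{-\kappa r}$. Now (20) and (18) give $J(\pi_1)=c(x')+O(1)$.

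**Conclusion.** Let $A$ be the advantage function of $\pi_0$. By (2),
$$J(\pi_\alpha)-J(\pi_0)=\alpha\,\nu_\alpha(x)A(x,e_i).$$
At $\alpha=1$ the left side is $-c_ir+O(1)$, so $|A(x,e_i)|\gtrsim re^{\kappa r}$. Take $\alpha=\sin^2\theta$. This family satisfies Assumption 2 with $L_0=2$ and $L_1=4$, and $J$ is smooth in $\theta$ by Lemma 1. Finally,
$$|J''(0)|=2\nu_0(x)|A(x,e_i)|\gtrsim e^{\kappa r},$$
which proves (b). ∎

## E Proof of Theorem 4

### E.1 Upper bound

The algorithm never increases $J$, so every iterate has gap at most $\Delta$. Fix an iterate $\theta$ with $\|\nabla J(\theta)\|>\epsilon$. By (7), $\epsilon\le2nB_1\Delta\le2\sqrt\Gamma\Delta$, so $\beta\le2\cdot10^{-5}/\sqrt\Gamma$.

As in Wang, Zhang and Ying (2026), we apply the Paley–Zygmund inequality to the square of $X=\langle\nabla J(\theta),v\rangle$. This variable is symmetric, with $\mathbb EX^2=\|\nabla J(\theta)\|^2$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. Hence $\mathbb P(X\le-\epsilon/2)\ge3/32$.

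Now consider $\sigma_1$ and $\sigma_2$ along $\theta+tv$. Each state has at most $2^N$ actions, and each $\langle\nabla\log\pi_\theta(u|q),v\rangle$ is sub-Gaussian with variance proxy $B_1^2$. The sub-Gaussian maximal inequality gives
$$\mathbb E\,\sigma_1(0)\le2\sum_{q\in\mathcal B_H}\mathbb E\max_u|\langle\nabla\log\pi_\theta(u|q),v\rangle|\le2nB_1\sqrt{2\log2^{N+1}}\le4\sqrt\Gamma .$$
By Markov's inequality, with probability at least $1/16$ we have both $X\le-\epsilon/2$ and $\sigma_1(0)\le128\sqrt\Gamma$.

On this event, for $0\le t\le\beta$,
$$\sigma_2(t)\le2nB_2d\le2\Gamma,\qquad\sigma_1(t)\le\sigma_1(0)+2\Gamma\beta\le129\sqrt\Gamma .$$
By (7), the gap stays below $2\Delta$ on the segment, and
$$J(\theta+\beta v)-J(\theta)\le-\beta\epsilon/2+(129^2+2)\Gamma\Delta\beta^2\le-\beta\epsilon/4 .$$
Each non-stationary iterate therefore lowers $J$ by at least $\beta\epsilon/64$ in conditional expectation. The total decrease is at most $\Delta$. So the expected number of such iterates is at most $64\Delta/(\beta\epsilon)\le10^7\Gamma\Delta^2/\epsilon^2$.

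### E.2 Lower bound

Take $\pi_t$ and $F$ from Theorem 2, and put $\Lambda=F''(0)$. For this family $\sigma_1\le n/2$ and $\sigma_2=0$. By (7), $\Lambda\le\Delta n^2$, so $\Lambda\asymp\Delta n^2$. For $|t|\le1/n$, (7) also gives $F(t)\le J_H^*+\Delta$ and $|F'''(t)|\le\Delta n^3$. With $t_*=\Lambda/(10\Delta n^3)\asymp1/n$, it follows that
$$0.9\Lambda\le F''(t)\le1.1\Lambda\qquad(|t|\le t_*).$$
Put $r=4\epsilon/(\Lambda t_*)\asymp\epsilon/(\Delta n)$. The hypothesis $\epsilon\le\Delta/C$ ensures $r\le t_*/4$. Since $F'(0)=0$,
$$F'(t)\ge0.45\Lambda t_*=1.8\,\epsilon/r\qquad(t_*/2\le t\le t_*). \tag{21}$$

We use parameterizations $\theta\mapsto\pi_{t(\theta)}$ with $\|\nabla t\|\le1$ and $\|\nabla^2t\|\le1$. Because $|\phi|\le1/4$, these satisfy Assumption 3 with $B_1=B_2=1$. As is usual for constant-step methods, we split according to the size of $\beta$. Let $\theta^{(1)}$ denote the first coordinate of $\theta$.

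**Case 1: $\beta\ge2r/d$.** Take $t(\theta)=t_*-r^2e^{-\|\theta\|^2/(2r^2)}$ and $\theta_0=re_1$. Then $t(\theta)\in[t_*/2,t_*]$, so $J$ increases with $\|\theta\|$. Every proposal satisfies
$$\|\theta_0+\beta v\|^2\ge r^2-2r\beta+\beta^2d\ge r^2$$
and is rejected. By (21), $\|\nabla J(\theta_0)\|\ge1.8e^{-1/2}\epsilon>\epsilon$. No iterate is ever $\epsilon$-stationary.

**Case 2: $5\epsilon/\Lambda\le\beta<2r/d$.** Take $t(\theta)=\theta^{(1)}$ and $\theta_0=(\beta/4)e_1$. Here $\beta\le t_*/2$. The bounds on $F''$ show that $F(5\beta/4)$ and $F(-3\beta/4)$ both exceed $F(\beta/4)$. Again every proposal is rejected, while $\|\nabla J(\theta_0)\|\ge0.9\Lambda\beta/4>\epsilon$.

**Case 3: $\beta<\min\{5\epsilon/\Lambda,\,2r/d\}$.** Take $t(\theta)=3t_*/4+r\theta^{(1)}$ and $\theta_0=0$. Each iteration changes $t$ by at most $r\beta$. By (21), $\|\nabla J(\theta_k)\|\ge1.8\epsilon$ for all $k\le t_*/(4r\beta)$. Finally,
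$$\frac{t_*}{4r\beta}\ \ge\ \frac{t_*}{4r}\max\Big\{\frac\Lambda{5\epsilon},\frac d{2r}\Big\}\ \gtrsim\ \frac\Delta\epsilon\cdot\frac{\Delta(n^2+nd)}\epsilon .$$

In all three cases $|t(\theta_0)|\le1/n$, so the initial gap is at most $\Delta$. Since $n\asymp H^N$, this proves (b). ∎
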